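# Greedy recovery of planted Givens factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A product of $K$ Givens rotations in dimension $n$ can be applied to a vector in $O(K)$ operations, provided its factors are known. Frerix and Bruna (2019) introduced the planted model, in which the rotations are random and only their product is observed. They left open whether greedy factorization finds $O(n\log n)$ factors when $K$ is of order $n\log n$. We obtain this guarantee with a new greedy rule. For every fixed $\varepsilon>0$ and $K\le(1-\varepsilon)n\ln n$, our polynomial-time algorithm returns, with high probability, an exact factorization with at most $K+o(n)$ rotations. No exact factorization has fewer than $K-o(n)$. In the upper half of this range, almost all entries of the matrix are nonzero. The algorithm rests on an orthogonality test between two columns that almost surely has no false positives, and that can locate a rotation lying underneath others that have not been identified.

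## 1. Introduction

Given $U\in SO(n)$, we look for a short factorization
$$U=\hat G_1\hat G_2\cdots\hat G_N P, \tag{1}$$
where each $\hat G_j$ is a Givens rotation (a rotation of one coordinate plane) and $P$ is a signed permutation matrix. Such a factorization lowers the cost of applying $U$ from $O(n^2)$ to $O(N+n)$. It is used for fast graph Fourier transforms (Le Magoarou et al., 2018), principal component analysis (Rusu and Rosasco, 2019) and multiresolution matrix factorization (Kondor et al., 2014). Elimination always gives $N\le n(n-1)/2$ (Givens, 1958). A typical matrix needs $\Omega(n^2/\log n)$ factors even for an approximation (Frerix and Bruna, 2019).

The algorithmic question is whether a short factorization can be found when one exists. Frerix and Bruna (2019) formalized it through the *$K$-planted model*
$$U=G_K\cdots G_2G_1, \tag{2}$$
in which each $G_t$ independently rotates a uniformly random pair of coordinates by a uniformly random angle. The learner sees only $U$, so it must learn a deep, sparse, orthogonal linear network whose wiring is unknown. They observed that greedy coordinate descent on the entrywise $\ell_1$ norm performs well for small $K$. They asked for a proof that it needs only $O(n\log n)$ factors, at constant accuracy, when $K\le Cn\log n$ for some $C>0$ (their Sections 7.1 and 8). To our knowledge, no polynomial-time algorithm was known to have this guarantee for any $C$.

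We give a greedy algorithm that factors $U$ exactly, with the optimal number of factors up to an additive $o(n)$, whenever $K\le(1-\varepsilon)n\ln n$. Table 1 compares the guarantees.

| Algorithm | Range of $K$ | Number of factors | Accuracy |
|---|---|---|---|
| Algorithm 1 (proposed) | $K\le(1-\varepsilon)n\ln n$ | at most $K+o(n)$ | exact |
| Any algorithm (Theorem 6) | $K\le(1-\varepsilon)n\ln n$ | at least $K-o(n)$ | exact |
| Elimination (Givens, 1958) | all | at most $n(n-1)/2$ | exact |
| $\ell_1$ descent (Frerix and Bruna, 2019) | studied empirically | no proved bound | approximate |

*Table 1: Factorization of a $K$-planted matrix.*

The natural approach is to undo the last rotations one at a time, recognizing each by the zeros that reappear. Two things stand in the way. First, beyond $K=\frac12 n\ln n$ only a vanishing fraction of the entries are zero. Second, some rotations mix two rows whose supports are nested, so undoing them does not create zeros in both rows. A single rotation left in place blocks all the earlier rotations that feed into it.

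Our test recognizes a rotation even when unidentified rotations lie on top of it. The corresponding update extracts that rotation and confines the unidentified ones to small blocks of rows. A greedy rule based on support sizes keeps the algorithm close to the hidden time order, and this prevents the blocks from growing.

Our selection rule is not the $\ell_1$ rule, and we prove nothing about that rule. The result settles whether planted factorizations of length $\Theta(n\log n)$ can be found efficiently, but not whether $\ell_1$ descent finds them.

### 1.1 Related work

Shalit and Chechik (2014) interpret Givens rotations as coordinate steps on the orthogonal group. Le Magoarou et al. (2018), Frerix and Bruna (2019) and Rusu and Rosasco (2019) choose such steps greedily to build fast transforms. These works do not prove recovery in the model (2).

Recovery guarantees are available for other deep sparse models. Neyshabur and Panigrahy (2013) and Arora et al. (2014) identify the outer layer of a random network from correlations between its outputs. Here these correlations carry no information, since $UU^\top=I$. Zheng et al. (2023) recover butterfly factorizations, whose supports are given in advance.

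Removing gates by local inversion is an established idea in quantum circuit learning (Huang et al., 2024). The work closest to our two-row update is that of Fefferman et al. (2024), who learn random brickwork circuits of logarithmic depth by detecting changes in light cones. Their architecture is fixed and known.

The product (2) is also Kac's walk on $SO(n)$. It mixes in order $n^2\log n$ steps (Pillai and Smith, 2026), but it is conjectured to be computationally indistinguishable from a Haar matrix after $n\,\mathrm{polylog}(n)$ steps (Vaikuntanathan and Zamir, 2025). That conjecture suggests that our range of $K$ is within polylogarithmic factors of the best possible.

Our proof uses three classical ideas: the relation between minors and disjoint paths (Lindström, 1973), the analysis of random pairwise exchanges of information through geometric waiting times (Moon, 1972; Boyd and Steele, 1979), and the scarcity of cycles in small balls of a sparse random graph (e.g., Lubetzky and Sly, 2010).

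## 2. Notation and Background

### 2.1 Notation

We fix $\varepsilon\in(0,1/2]$ and assume $K\le(1-\varepsilon)n\ln n$. Implied constants may depend on $\varepsilon$, and $n$ is sufficiently large. "With high probability" means with probability $1-o(1)$, uniformly in $K$.

The algorithm uses exact arithmetic, square roots, comparisons and Gaussian random numbers. Appendix B shows that polynomially many bits suffice.

### 2.2 Background on circuits

A *circuit* is a finite sequence of *gates*. A gate acts on $r\ge2$ rows through a matrix in $SO(r)$. The matrix of the circuit is the product of its gates, with later gates on the left.

Each row runs from a *source* to a *sink*, and the gates acting on it cut it into *wires*. A wire points from its *tail* (a gate or source) to its *head* (a gate or sink). We say that $a$ *reaches* $b$ if $a=b$ or a directed path leads from $a$ to $b$. We identify the source of row $k$ with column $k$, and the sink of row $i$ with $i$. For a wire or gate $a$, let $S(a)$ be the set of columns that reach $a$.

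The *value* of a wire on row $i$ is row $i$ of the product of all gates up to its tail. The *wire at time $t$* on a row is the one present after the first $t$ gates.

Gates on disjoint rows commute. Hence the gates reached from a given gate or wire can be moved to the end of the circuit without changing its matrix.

A circuit with fixed wiring is *generic* if the joint law of its gate matrices is absolutely continuous with respect to product Haar measure. Since $SO(r)$ is connected, a polynomial in these matrices either vanishes identically on the product of the groups or is almost surely nonzero.

**Lemma 1.** *Let $M$ be the matrix of a generic circuit. Almost surely, the following hold for all columns $k\ne k'$.*

*(a) The value of every wire $a$ has support $S(a)$.*

*(b) If two paths with no common wire lead from $\{k,k'\}$ to sinks $i,j$, then $M_{ik}M_{jk'}\ne M_{ik'}M_{jk}$.*

*(c) If a set $I$ of rows satisfies $\sum_{i\in I}M_{ik}M_{ik'}=0$, then no gate reached from both $k$ and $k'$ reaches both a sink in $I$ and a sink outside $I$.*

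*Proof.* An entry of a wire's value is zero if the corresponding column does not reach the wire. Conversely, given one path or two wire-disjoint paths, choose every gate to be a signed permutation of determinant one that routes along them. The entry in (a), or the minor in (b), then equals $\pm1$. It is therefore almost surely nonzero.

For (c), suppose such gates exist and let $f$ be the latest one. Every other gate reached from $f$ is also reached from $k$ and $k'$, so its rows lie entirely inside or entirely outside $I$. These gates do not change the sum, and $f$ itself must have rows on both sides of $I$.

Let $\xi,\xi'\in\mathbb R^r$ collect the $k$-th and $k'$-th entries of the inputs of $f$. Both are nonzero by (a). As a function of the matrix $H$ of $f$, the sum is a constant plus
$$\operatorname{tr}(H^\top\Pi H\,\Xi),\qquad \Xi=\tfrac12(\xi\xi'^\top+\xi'\xi^\top),$$
where $\Pi$ is a coordinate projection of rank strictly between $0$ and $r$. The matrix $\Xi$ has the two distinct eigenvalues $\frac12(\langle\xi,\xi'\rangle\pm\|\xi\|\|\xi'\|)$, and $H^\top\Pi H$ ranges over all orthogonal projections of that rank. The sum is thus a nonconstant polynomial, and it is almost surely nonzero. ∎

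## 3. The Greedy Splitting Algorithm

The algorithm maintains a matrix $M$, initially $U$. It multiplies $M$ on the left by Givens rotations until $M$ is a signed permutation.

### 3.1 Two-row update

Suppose that a gate with inputs $v,w$ is the last gate on both of its rows. Suppose also that column $k$ reaches $v$ but not $w$, and column $k'$ reaches $w$ but not $v$. Restricted to these two rows, the columns $k$ and $k'$ are orthogonal. Rotating them back onto the coordinate axes undo the gate, up to signs and a swap.

Such columns exist only if neither of $S(v),S(w)$ contains the other. To get past the remaining gates, we allow each of the two rows to be replaced by a set of rows.

### 3.2 Multi-row updates

For columns $k\neq k'$, a *class* is a maximal set of rows $i$ on which $M_{ik}M_{ik'}\ne0$ and the ratio $M_{ik'}/M_{ik}$ is constant.

**Definition (split).** A *split* of $M$ consists of two columns $k\ne k'$ and two distinct classes $I_1,I_2$ such that
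$$\sum_{i\in I_1\cup I_2}M_{ik}M_{ik'}=0. \tag{3}$$
Let $y_j\in\mathbb R^n$ be the restriction of column $k$ to $I_j$, scaled to unit length. The *score* of the split is the number of columns in which $y_1^\top M$ or $y_2^\top M$ is nonzero.

A signed permutation of the rows only relabels the splits. The next lemma shows that every split comes from a gate. A *side wire* of a wire $e$ is a wire that $e$ does not reach, but that enters a gate reached from $e$.

**Lemma 2.** *In a generic circuit, almost surely every split has the following form. There is a run of one or more gates on the same two rows, each sending both of its outputs to the next. Let $h$ be its first gate, and let $e_1,e_2$ be the outputs of its last gate. Then:*

*(a) One input $v$ of $h$ is reached from $k$ but not $k'$. The other input $w$ is reached from $k'$ but not $k$.*

*(b) The sinks reached from $e_j$ are exactly those in $I_j$.*

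*(c) Neither $k$ nor $k'$ reaches a side wire of $e_1$ or $e_2$.*

*Proof.* By Lemma 1(b), there are no two wire-disjoint paths from $\{k,k'\}$ to $I_j$. By Menger's theorem, some wire $e_j$ lies on every such path. Both columns reach $I_j$, so both reach $e_j$.

Put $I=I_1\cup I_2$. Let $h$ be the earliest gate that is reached from both columns and reaches $I$. It exists because the tail of $e_1$ qualifies. No input of $h$ is reached from both columns, so neither $e_1$ nor $e_2$ reaches $h$. By (3) and Lemma 1(c), all sinks reached from $h$ lie in $I$. Hence every path from $h$ to a sink uses $e_1$ or $e_2$.

Let $\Gamma$ be the set of gates reached from $h$ without using $e_1$ or $e_2$. On any row touched by $\Gamma$, the wire leaving the last gate of $\Gamma$ must be $e_1$ or $e_2$. Otherwise it would lead to a later gate of $\Gamma$ or directly to a sink. So $\Gamma$ touches exactly two rows, and its last gate has outputs $e_1,e_2$. Both outputs of any other gate of $\Gamma$ enter the next gate of $\Gamma$. This is the required run, and (a) follows from the choice of $h$.

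A path through $e_1$ cannot use $e_2$, so it cannot end in $I_2$. The same holds with the indices exchanged, which proves (b). A path from $k$ or $k'$ to a side wire of $e_j$ would extend to $I_j$ while avoiding $e_j$, which proves (c). ∎

We call $h$ the *root* of the split. The gates reached from $e_j$ act within $I_j$. Thus the rows $I_j$ of $M$ equal $Q_jF_j$, where $Q_j$ is orthogonal and the rows of $F_j$ are the values of $e_j$ and its side wires. By (c), $y_j$ is, up to sign, the column of $Q_j$ belonging to $e_j$. Therefore $y_j^\top M$ is the value of $e_j$ up to sign, and the score equals $|S(h)|$.

To *apply* a split, we perform three operations.

1. For $j=1,2$, choose a pivot row in $I_j$. Use $|I_j|-1$ rotations within $I_j$ to move $y_j$ onto the axis of the pivot.
2. Rotate the two pivot rows so that column $k$ vanishes in one of them.
3. For each $j$ with $|I_j|\ge3$, multiply the other rows of $I_j$ by a fresh Haar-random element of $SO(|I_j|-1)$, written as a product of Givens rotations.

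This takes one rotation if $|I_1|=|I_2|=1$, and at most $|I_1\cup I_2|^2$ rotations in general.

After the first two operations, the pivot rows are the values of $v$ and $w$, up to signs and order. The other rows of $I_j$ are an orthogonal mixture of the side wires of $e_j$. The third operation makes this mixture Haar distributed given the past, up to the sign of one row. Up to a signed permutation of rows, applying a split therefore changes the circuit as follows:

> **(U)** All gates reached from the root are deleted. For each $j$ with $|I_j|\ge3$, one independent Haar gate is placed on the side wires of $e_j$.

We call these new gates *blocks*. A block is always the last gate on each of its rows.

The circuit stays generic. Indeed, there are finitely many possible sequences of wirings up to any iteration. On the event that a given sequence occurs, the law of the planted gates and blocks is dominated by the product of the law of the planted gates with Haar measures.

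### 3.3 Greedy selection

**Algorithm 1.**

1. Set $M=U$.
2. While $M$ has a split, apply one of largest score.
3. Decompose $M$ according to the connected components of its bipartite support graph. Reduce each component to a signed permutation by Givens elimination.
4. Return the transposes of the rotations used, in the order of use, and $P=M$.

The output satisfies (1). The algorithm needs neither $K$ nor $\varepsilon$.

For one pair of columns, we can find the classes, test (3) and compute all vectors $y_j^\top M$ in $O(n^2)$ operations. A class belongs to at most one split, because the root is the earliest gate that reaches the class and is reached from both columns. Scoring thus takes $O(n^2)$ further operations, and an iteration costs $O(n^4)$.

## 4. Structure of the Planted Circuit

The properties in this section depend only on the random pairs in (2). Set
$$c=\frac{\varepsilon}{60},\qquad \delta=\frac{c\,e^{-2/c}}{50},\qquad D=2\left\lceil\frac{32}{\delta}\right\rceil,\qquad \gamma=\frac{\delta}{D},$$
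$$\ell=\lceil c\ln n\rceil,\qquad \Delta=\lfloor\delta n\ln n\rfloor,\qquad q=\lfloor\Delta/D\rfloor .$$

Write $t(g)$ for the position of a planted gate $g$ in (2). Let $\mathcal G$ be the undirected multigraph on the planted gates with one edge for each wire joining two gates. Its degrees are at most four. A double edge counts as a cycle.

**Definition (good and bad gates).** A gate $g$ is *late* if $t(g)>q$ and one of its rows is used by none of the $q$ preceding gates. A cycle of $\mathcal G$ is *short* if it has at most $3\ell$ gates. A gate is *bad* if it is within distance $D$ of a late gate or a short cycle, and *good* otherwise. A *cluster* is a connected component of the subgraph induced by the bad gates.

For a gate $g$, put $t_0(g)=\max\{t(g)-2\Delta,0\}$. Let $\mathcal N(g)$ be the set of rows used by the gates within distance $6\ell$ of $g$ in the subgraph induced by the gates later than $t_0(g)$. For an input $v$ of $g$, let $A(v)$ be the set of rows whose wire at time $t_0(g)$ reaches $v$.

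**Proposition 3.** *With high probability, all of the following hold.*

- **(P1)** *At most $n^{1-3\gamma/2}$ gates are bad. Every cluster has $O(\ln n)$ gates, and each simple path in it has at most $4\ell$ gates.*
- **(P2)** *A directed path whose first and last gates are at most $4\Delta$ steps apart has at most $\ell$ gates.*
- **(P3)** *Let $g$ be good, and let $\mathcal C$ be empty or a cluster adjacent to $g$. Every cycle through $g$ has more than $2\ell+1$ gates outside $\mathcal C$.*
- **(P4)** *If $g$ is good and $f$ is any gate with $t(f)\le t(g)-2\Delta$, then $|S(f)|<|S(g)|$.*
- **(P5)** *Every input $v$ of a good gate $g$ is reached from a column $k_v$ that reaches no wire at time $t_0(g)$ on a row of $\mathcal N(g)\setminus A(v)$.*

The proof is in Appendix A. For the rest of this section and the next, we fix pairs with these properties.

**Lemma 4.** *Let $v$ be an input of a good gate $g$, and let $\mathcal C$ be empty or a cluster adjacent to $g$. Let $z\ne v$ be a wire at time $t_0(g)$. Suppose that the head of $z$ is joined to $g$ by a simple path in $\mathcal G$ that*

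- *avoids the wire $v$ and uses only gates later than $t_0(g)$, and*
- *has at most $5\ell$ edges and at most $\ell+1$ gates outside $\mathcal C$.*

*Then $k_v$ does not reach $z$.*

*Proof.* The row of $z$ lies in $\mathcal N(g)$. If $k_v$ reaches $z$, then (P5) implies that $z$ reaches $v$. Since $z\ne v$, there is a directed path from the head of $z$ to $g$ ending with $v$. It has at most $\ell$ gates by (P2).

The two paths enter $g$ along different wires. Their union thus contains a cycle through $g$ with at most $2\ell+1$ gates outside $\mathcal C$, contrary to (P3). ∎

In particular, $k_v$ does not reach the other input $w$ of $g$. Otherwise, let $z$ be the wire at time $t_0(g)$ on a path from $k_v$ to $w$. By (P2), the remainder of that path satisfies the hypotheses of Lemma 4 with $\mathcal C$ empty, a contradiction.

Thus $S(g)$ strictly contains both $S(v)$ and $S(w)$, and
$$|S(f)|<|S(g)|\quad\text{whenever $g$ is good and a gate $f\ne g$ reaches $g$.}\tag{4}$$

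## 5. Recovery analysis

By (U), at every iteration $M$ is, up to a signed permutation of rows, the matrix of a generic *current circuit*. This circuit consists of the *remaining* planted gates followed by disjoint blocks. Every planted gate that reaches a remaining gate also remains. The other planted gates are *removed*.

A wire $x$ entering a gate of the current circuit is also a wire of the planted circuit. We write $\operatorname{hd}(x)$ for its head in the planted circuit. We will maintain two invariants, both of which hold initially.

- **(I1)** For each block, the planted heads of its input wires lie in a connected set of removed bad gates.
- **(I2)** If $f$ is removed and $g$ is a remaining good gate, then $|S(f)|\ge|S(g)|$.

Invariant (I1) has the following consequence.

> **(C)** Let $e$ be an output of a remaining planted gate, and suppose all remaining planted gates reached from $e$ are bad. If a wire $x$ enters a current gate reached from $e$, then $\operatorname{hd}(x)$ is joined to $\operatorname{hd}(e)$ by a path of bad gates, each of which is removed or reached from $e$.

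To see this, follow a directed path from $e$ to the gate entered by $x$. If that gate is a block, use (I1) to join the planted head of the last wire of this path to $\operatorname{hd}(x)$.

The main step is to show that the algorithm cannot stall while good gates remain.

**Lemma 5.** *Assume (I1) and (I2). Let $g$ maximize $|S(g)|$ among the remaining good gates. Almost surely, $M$ has a split of score $|S(g)|$.*

*Proof.* Let $v,w$ be the inputs of $g$ and $e_1,e_2$ its outputs. By (4), all other remaining planted gates reached from $g$ are bad. So (C) applies to $e_1$ and $e_2$.

By (I2) and (P4), every removed gate is later than $t_0(g)$. By the choice of $g$ and (P4), every remaining good gate is earlier than $t(g)+2\Delta$.

*The two outputs stay apart.* Suppose a current gate is reached from both $e_1$ and $e_2$. By (C), $\operatorname{hd}(e_1)$ and $\operatorname{hd}(e_2)$ lie in one cluster. This gives a cycle whose only gate outside that cluster is $g$, contrary to (P3). Hence the sets $I_1,I_2$ of sinks reached from $e_1,e_2$ in the current circuit are disjoint, and $g$ reaches no side wire of either output.

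*The columns $k_v,k_w$ reach no side wire.* Suppose a path leads from $k_v$ to a side wire $x$ of $e_j$. Its gates are remaining planted gates other than $g$.

Let $\mathcal C$ be the cluster containing $\operatorname{hd}(e_j)$. By (C), $\operatorname{hd}(x)$ is joined to $\operatorname{hd}(e_j)$ inside $\mathcal C$ through gates later than $t_0(g)$. In particular, the path from $k_v$ to $x$ contains a wire $z$ at time $t_0(g)$, and $z\ne v$.

Walk from $\operatorname{hd}(z)$ along this path to $\operatorname{hd}(x)$, then inside $\mathcal C$ to $\operatorname{hd}(e_j)$, and finally along $e_j$ to $g$. If the first part of the walk contains a good gate, let $g'$ be the last one. Since $t(g')<t(g)+2\Delta$, the portion up to $g'$ has at most $\ell$ gates by (P2). All other gates of the walk, except $g$, lie in $\mathcal C$. By (P1), their portion can be shortened to at most $4\ell$ gates.

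The walk therefore contains a path satisfying the hypotheses of Lemma 4. This contradicts the fact that $k_v$ reaches $z$. The same argument applies to $k_w$.

*The split.* Take $k=k_v$ and $k'=k_w$. On the inputs of $g$, these columns have entries $(a,0)$ and $(0,b)$ with $ab\ne0$. They vanish on all side wires. Orthogonal gates preserve inner products, so (3) holds.

On $I_j$, both columns are multiples of one vector, and their entries are nonzero by Lemma 1(a). Up to the order of the two sets and a common sign, the two ratios are
$$-(b/a)\tan\theta\qquad\text{and}\qquad (b/a)\cot\theta,$$
where $\theta$ is the angle of $g$. These ratios differ, since they have opposite signs. The rows outside $I_1\cup I_2$ do not involve $\theta$, so almost surely none of them has either ratio.

Thus $I_1$ and $I_2$ are classes, and they form a split. The vector $y_j^\top M$ is the value of $e_j$ up to sign, so the score is $|S(g)|$. ∎

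**Theorem 6.** *Fix $\varepsilon\in(0,1/2]$. There is $\gamma>0$ such that, for $K\le(1-\varepsilon)n\ln n$, a $K$-planted matrix $U$ has the following properties with high probability.*

*(a) Algorithm 1 returns an exact factorization (1) with $N\le K+n^{1-\gamma}$, using $O(n^5\log n)$ arithmetic operations.*

*(b) At least $K-n^{1-\gamma}$ planted angles occur in its output, up to sign and multiples of $\pi/2$.*

*(c) Every factorization (1) of $U$ has $N\ge K-n^{1-\gamma}$.*

*The same holds if the angles are independent of the pairs and have any joint density.*

*Proof.* **The invariants persist.** Consider an iteration, with root $h$. If $h$ is a block, then that block is deleted and nothing else changes.

Suppose instead that $h$ is planted. By Lemma 5 and the greedy rule, $|S(h)|\ge|S(g)|$ for every remaining good gate $g$. Every planted gate $f$ removed in this iteration has $S(f)\supseteq S(h)$, so (I2) persists. By (4), each such $f\ne h$ is bad.

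If a block is created on the side wires of $e_j$, then the tail of $e_j$ is planted and (C) applies to $e_j$. After the update, all gates on the paths given by (C) are removed. So (I1) persists.

We have also shown that a good gate can be removed only as a root. By Lemma 5, no good gate remains when the loop ends.

**Proof of (a).** Let $\beta\le n^{1-3\gamma/2}$ be the number of bad gates. Call an iteration *large* if $|I_1\cup I_2|>2$.

If $|I_j|\ge2$, then (C) shows that all rows of $I_j$ are used by the cluster of $\operatorname{hd}(e_j)$. Hence $|I_j|=O(\ln n)$. Moreover, $e_j$ is an input of a bad gate, and its tail is removed in this iteration. There are therefore at most $2\beta$ large iterations. Each uses $O(\ln^2n)$ rotations, and together they create at most $4\beta$ blocks.

Every other iteration uses one rotation and deletes a planted gate or a block. There are at most $K+4\beta$ of these.

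When the loop ends, all remaining gates are bad. Assign each block to the cluster given by (I1). Two consecutive current gates on a row then belong to the same cluster. Each component in the final elimination thus has $O(\ln n)$ rows. The components with more than one row have at most $2\beta$ rows in total, so their elimination takes $O(\beta\ln n)$ rotations. Altogether,
$$N\le K+O(\beta\ln^2n)\le K+n^{1-\gamma}.$$
There are $O(n\log n)$ iterations, each of cost $O(n^4)$.

**Proof of (b).** At least $K-5\beta$ gates are good and have no bad neighbor. Each of them is a root at some iteration. At that time neither of its outputs enters a remaining planted gate, because such a gate would be bad. By (I1), neither output enters a block. The iteration is therefore the two-row update of Section 3.1. Its angle equals the planted angle up to sign and multiples of $\pi/2$.

**Proof of (c).** Draw the random numbers of the algorithm in advance, and let $\mathbb F$ be the countable field that they generate. The cosines of the planted angles are almost surely algebraically independent over $\mathbb F$.

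Every number computed by the algorithm is algebraic over the field $\mathbb F(U)$ generated by $\mathbb F$ and the entries of $U$. By the proof of (b), $\mathbb F(U)$ has transcendence degree at least $K-5\beta$ over $\mathbb F$. A factorization with $N$ rotations bounds this degree by $N$. ∎

## 6. Conclusion and future work

A product of up to $(1-\varepsilon)n\ln n$ random Givens rotations can be factored exactly in polynomial time, with an essentially minimal number of factors. The range extends a factor of two beyond the point where the matrix becomes dense. Its upper end is where a typical row loses its last zero (Remark 8), so going further calls for a test that does not rely on zeros. We do not claim that recovery becomes hard there.

Three questions remain open. The first is whether the original $\ell_1$ rule has a comparable guarantee. The second is whether recovery tolerates inverse-polynomial noise, since Appendix B covers only exponentially small errors. The third, also raised by Frerix and Bruna (2019), is the exact threshold for distinguishing the planted model from Haar measure in polynomial time.

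## Appendix A. Proof of Proposition 3

### A.1 Growth of supports

Given a nonempty set $X_0$ of rows and a sequence of independent uniform pairs, define $X_\tau$ as follows. Whenever a pair meets the current set, add both of its rows to the set. If we read the planted pairs backward from time $t$, then $X_t$ is the set of columns that reach a wire at time $t$ on a row of $X_0$.

Put $\eta=\delta/4$ and
$$\varphi(m)=\frac n2\ln\frac{mn}{n-m+1},\qquad 1\le m\le n.$$
This function increases from $0$ to $n\ln n$, with increments $O(n)$.

**Lemma 7.** *Let $\tau\le n\ln n$. Each of the following fails with probability $O(n^{-4})$.*

*(a) $\varphi(|X_\tau|)\le\varphi(|X_0|)+\tau+\eta n\ln n$.*

*(b) $\varphi(|X_\tau|)\ge\tau-\eta n\ln n$, provided $|X_0|\ge D/2$.*

*Proof.* The size moves from $j$ to $j+1$ with probability $p_j=2j(n-j)/(n(n-1))$. The time $T$ needed to grow from size $a=|X_0|$ to size $m$ is a sum of independent geometric variables. Since $1/p_j=\frac{n-1}2\left(\frac1j+\frac1{n-j}\right)$,
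$$\mathbb ET=\varphi(m)-\varphi(a)+O(n),\qquad \sum_jp_j^{-2}\le2n^2. \tag{5}$$

A geometric variable $Z$ with parameter $p$ satisfies
$$\mathbb Ee^{\lambda Z}\le(1-\lambda/p)^{-1}\le e^{\lambda/p+\lambda^2/p^2}\qquad\text{for all real }\lambda\le p/2 .$$
Take $\lambda=\pm D/(4n)$. A deviation of $T$ from its mean by $\eta n\ln n-O(n)$ then has probability $O(n^{-D\eta/4})=O(n^{-4})$. For the lower tail this holds without conditions. For the upper tail it holds if $a\ge D/2$ and $m\le n-D$, since then every relevant $p_j$ is at least $D/(2n)$.

For (a), apply the lower tail to the least $m$ for which $\varphi(m)$ exceeds the stated bound, if there is one. For (b), let $m$ be the least integer with $\varphi(m)\ge\tau-\eta n\ln n$. There is nothing to prove if $m\le a$. Otherwise $\varphi(m)\le\tau-\eta n\ln n+O(n)$, so $m\le n-D$ and the upper tail applies. ∎

**Remark 8.** By (5) and Chebyshev's inequality, a fixed row of (2) has $(1-o(1))n$ nonzero entries with high probability once $K\ge(\frac12+\varepsilon)n\ln n$. It has no zero with high probability once $K\ge(1+\varepsilon)n\ln n$.

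We will also use that no row occurs in more than $\ln^2n$ of the first $n\ln n$ pairs. By a Chernoff bound, this fails with probability $O(n^{-4})$.

**Lemma 9.** *Let $A_0,B_0$ be disjoint, with $|A_0|\ge D$ and $|B_0|\le n^{\varepsilon/8}$. Let both grow under the same pairs. If $\tau\le(1-\varepsilon)n\ln n$, then $\Pr(A_\tau\subseteq B_\tau)=O(n^{-4})$.*

*Proof.* We may assume that $|A_0|=D$ and $B_0\neq\emptyset$. Put $\sigma=\min\{\tau,\lfloor(\frac12-\frac\varepsilon4)n\ln n\rfloor\}$. We have $\varphi(|B_0|)\le\frac\varepsilon{16}n\ln n+O(n)$ and $\eta\le\varepsilon/32$. By Lemma 7(a), except with probability $O(n^{-4})$,
$$|B_\sigma|\le n^{1-\varepsilon/4},\qquad n-|B_\tau|\ge n^\varepsilon. \tag{6}$$

Given its size, $B_\sigma\setminus B_0$ is a uniform subset of the complement of $B_0$. The probability that the first bound in (6) holds and $B_\sigma$ contains at least half of $A_0$ is therefore at most $2^D(2n^{-\varepsilon/4})^{D/2}=O(n^{-4})$. This proves the lemma if $\sigma=\tau$.

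Otherwise, let $W$ be the complement of $B_\sigma$. Condition on $B_\sigma$, and on the positions and values of those of the first $\sigma$ pairs that meet it. Pairs inside $W$ have no effect on the growth of $B_0$ up to time $\sigma$. So the other pairs are independent and uniform in $W$.

Outside the exceptional events above, there are at least $\sigma-n^{1-\varepsilon/4}\ln^2n$ such pairs, and $|A_0\cap W|\ge D/2$. Apply Lemma 7(b) on the ground set $W$, using only these pairs. Except with probability $O(n^{-4})$,
$$|A_\sigma\cap W|\ge n^{1-\varepsilon/2-2\eta-o(1)}\ge n^{1-3\varepsilon/4}.$$

Finally, given the first $\sigma$ pairs and $|B_\tau|$, the complement of $B_\tau$ is a uniform subset of $W$. Under (6), it misses $A_\sigma\cap W$ with probability at most $(1-n^{-3\varepsilon/4})^{n^\varepsilon}\le e^{-n^{\varepsilon/4}}$. ∎

### A.2 Paths, cycles and clusters

**Directed paths.** A uniform pair meets a given pair with probability at most $4/n$. The expected number of sequences of $\ell+1$ gates violating (P2) is thus at most
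$$K\binom{4\Delta}{\ell}\left(\frac4n\right)^\ell\le K\left(\frac{16e\delta}c\right)^\ell\le Kn^{-2}.$$
This proves (P2).

**Cycles.** A ball of radius $6\ell$ in $\mathcal G$ has at most $2\cdot3^{6\ell}$ gates, so it uses at most $Q=n^{\varepsilon/8}$ rows. We show that, with high probability, every such ball induces at most one cycle.

To *expose* a row means to reveal all times at which it is used. A gate is *open* if exactly one of its rows is exposed. Start by exposing one row of the central gate. Then explore the ball in breadth-first order, exposing the other row of each open gate visited. Once both rows of a gate are exposed, its neighbors are known. Stop early if an exposed row is used more than $\ln^2n$ times.

Given the history, the unexposed rows of the open gates are independent and uniform among the unexposed rows. When a new row is exposed, each other open gate contains it with probability at most $2/n$. Call such a gate *surplus*. There are at most $Q^2\ln^2n$ of these trials. So, apart from early stopping, the probability of at least $j$ surplus gates is at most $(2n^{-3/4}\ln^2n)^j$.

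Suppose the ball has $m$ gates and uses $r$ rows, and that $s$ surplus gates are found. Then $m\le r-1+s$. The ball has at most $2m-r$ edges, so its cycle rank is at most $m-r+1\le s$. A union bound with $j=2$ proves the claim. The case $j=1$ shows that the expected number of gates on short cycles is $O(n^{1/4}\ln^3n)$.

**Late gates.** The expected number of late gates is at most $2K(1-2/n)^q=O(n^{1-2\gamma}\ln n)$. Balls of radius $D$ have bounded size. Markov's inequality now gives the bound on the number of bad gates in (P1).

Let $r_0=\lceil2/\gamma\rceil$. We claim that, with high probability, no connected set of $m\le(2D+1)r_0$ gates contains $r_0$ late gates. Choose their positions in at most $K^m$ ways. Then choose a spanning tree, the late gates, and which of their two rows is idle, in $O(1)$ ways. Neighbors in the tree all share a row with probability at most $(4/n)^{m-1}$.

Condition on these $m$ pairs. The $r_0$ idle periods must be disjoint as sets of (row, time) positions. Any other pair avoids $j$ prescribed rows with probability at most $e^{-j/n}$. The total probability is therefore
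$$O\!\left(K^m(4/n)^{m-1}e^{-r_0(q-m)/n}\right)=O\!\left(n^{1-r_0\gamma}\ln^mn\right)=o(1).$$

Let $\mathcal L$ be the set of gates within distance $D$ of a late gate. The late gates in a component of $\mathcal L$ are linked by paths of length at most $2D+1$. By the claim, each component has fewer than $r_0$ late gates, and hence at most $C_1=2\cdot3^Dr_0$ gates.

**Clusters.** A cluster without a short cycle is a component of $\mathcal L$, so it has at most $C_1$ gates.

Distinct short cycles are at distance more than $\ell$, since otherwise one ball of radius $6\ell$ would contain both. As $2D+C_1+1<\ell$, a cluster contains at most one short cycle. If it contains one, each of its gates is joined to that cycle by a path of length at most $C_1+D$ within the cluster. The cluster then has $O(\ln n)$ gates, diameter at most $2\ell$, and no other cycle. Its simple paths have at most $3\ell+2(C_1+D)\le4\ell$ gates. This completes (P1).

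For (P3), suppose that a cycle through a good gate $g$ has at most $2\ell+1$ gates outside $\mathcal C$. If $\mathcal C$ contains no short cycle, then this cycle has at most $2\ell+1+C_1\le3\ell$ gates, making $g$ bad. Otherwise, this cycle and the short cycle of $\mathcal C$ are distinct, and both lie within distance $6\ell$ of $g$. Both cases are impossible.

### A.3 Properties (P4) and (P5)

Let $g$ be good with $t(g)>2\Delta$, and let $v$ be one of its inputs. No gate within distance $D$ of $g$ is late. So the row of $v$ carries $D$ consecutive gates immediately before $g$, all within the preceding $\Delta$ steps.

The other rows of these $D$ gates are distinct. Indeed, two of them on the same pair would be joined by a directed path along each row. By (P2), this would give a short cycle within distance $D$ of $g$. Hence
$$\text{at least $D$ wires at time $t(g)-\Delta-1$ reach $v$.} \tag{7}$$

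The set of wires in (7) is determined by the pairs after that time. Apply Lemma 7(b) to every input for which this set has at least $D$ elements, and Lemma 7(a) to every gate. A union bound gives, with high probability,
$$\varphi(|S(g)|)\ge t(g)-\Delta-1-\eta n\ln n,\qquad \varphi(|S(f)|)\le t(f)+\varphi(2)+\eta n\ln n$$
for all good $g$ with $t(g)>2\Delta$ and all $f$. Since $\Delta=\lfloor4\eta n\ln n\rfloor$, this proves (P4).

If $t_0(g)=0$, any $k_v\in A(v)$ satisfies (P5). Otherwise, the sets $A(v)$ and $\mathcal N(g)\setminus A(v)$ are determined by the pairs after time $t_0(g)$, and the second has at most $n^{\varepsilon/8}$ elements. Apply Lemma 9 to these two sets for every input with $|A(v)|\ge D$, and take a union bound. By (7), this covers all inputs of good gates with $t_0(g)>0$. This proves (P5). ∎

## Appendix B. Finite precision

**Proposition 10.** *In the model (2), suppose that the input, the random numbers and the arithmetic have $\mathrm{poly}(n)+O(\log(1/\zeta))$ bits of precision. With zero tests replaced by threshold tests, Algorithm 1 returns, with high probability, at most $K+n^{1-\gamma}$ rotations and a signed permutation whose product is within $\zeta$ of $U$ in Frobenius norm.*

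*Proof.* Up to sign, every quantity tested for zero is an entry of a wire's value, a $2\times2$ minor, or a sum as in (3), for some current circuit. Over all possible histories there are at most $2^{\mathrm{poly}(n)}$ such quantities.

Parametrize the blocks by Euler angles, in which Haar measure has density at most $2^{\mathrm{poly}(n)}$. Each tested quantity $F$ is then a trigonometric polynomial of degree at most two in each of $m\le n^2$ angles. Its Fourier coefficients lie in $4^{-m}\mathbb Z[\mathrm i]$. Thus either $F\equiv0$ or $\max|F|\ge4^{-m}$.

A nonzero univariate trigonometric polynomial $p$ of degree at most two satisfies $\Pr(|p|\le u\max|p|)=O(u^{1/4})$ at a uniform angle. This follows by factoring it into at most four linear factors in $e^{\mathrm i\theta}$. Reveal the angles one at a time, and apply this bound with the unrevealed angles fixed at a maximizer. For uniform angles and $F\not\equiv0$, we get
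$$\Pr\big(|F|\le(u/4)^m\big)=O(mu^{1/4}).$$

Take $u=2^{-\mathrm{poly}(n)}$ small enough to absorb the density bound and the union bound. With high probability, every tested quantity in the exact run is then zero or at least $\kappa=2^{-\mathrm{poly}(n)}$ in absolute value.

Every divisor used in computing the pivot rotations is bounded below by a nonzero entry. So each of the $O(n\log n)$ iterations amplifies errors by at most $2^{\mathrm{poly}(n)}$. With the stated precision, tests against the threshold $\kappa/2$ reproduce the exact run. Factoring the Haar matrices and eliminating the final components use Givens QR on nearly orthogonal matrices, which is backward stable. The total error is therefore at most $\zeta$. ∎

## References

- S. Arora, A. Bhaskara, R. Ge and T. Ma. Provable bounds for learning some deep representations. *ICML*, 2014.
- D. W. Boyd and J. M. Steele. Random exchanges of information. *Journal of Applied Probability*, 16, 1979.
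- B. Fefferman, S. Ghosh and W. Zhan. Anti-concentration for the unitary Haar measure and applications to random quantum circuits. arXiv:2407.19561, 2024.
- T. Frerix and J. Bruna. Approximating orthogonal matrices with effective Givens factorization. *ICML*, 2019. arXiv:1905.05796.
- W. Givens. Computation of plane unitary rotations transforming a general matrix to triangular form. *Journal of the Society for Industrial and Applied Mathematics*, 6, 1958.
- H.-Y. Huang, Y. Liu, M. Broughton, I. Kim, A. Anshu, Z. Landau and J. R. McClean. Learning shallow quantum circuits. *STOC*, 2024.
- R. Kondor, N. Teneva and V. Garg. Multiresolution matrix factorization. *ICML*, 2014.
- L. Le Magoarou, R. Gribonval and N. Tremblay. Approximate fast graph Fourier transforms via multilayer sparse approximations. *IEEE Transactions on Signal and Information Processing over Networks*, 4, 2018.
- B. Lindström. On the vector representations of induced matroids. *Bulletin of the London Mathematical Society*, 5, 1973.
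- E. Lubetzky and A. Sly. Cutoff phenomena for random walks on random regular graphs. *Duke Mathematical Journal*, 153, 2010.
- J. W. Moon. Random exchanges of information. *Nieuw Archief voor Wiskunde*, 20, 1972.
- B. Neyshabur and R. Panigrahy. Sparse matrix factorization. arXiv:1311.3315, 2013.
- N. S. Pillai and A. Smith. Kac's walk on rotation matrices mixes in $n^2\log n$ steps. arXiv:2604.23828, 2026.
- C. Rusu and L. Rosasco. Fast approximation of orthogonal matrices and application to PCA. arXiv:1907.08697, 2019.
- U. Shalit and G. Chechik. Coordinate-descent for learning orthogonal matrices through Givens rotations. *ICML*, 2014.
- V. Vaikuntanathan and O. Zamir. Improving algorithmic efficiency using cryptography: trapdoored matrices and applications. arXiv:2502.13065, 2025.
- L. Zheng, E. Riccietti and R. Gribonval. Efficient identification of butterfly sparse matrix factorizations. *SIAM Journal on Mathematics of Data Science*, 5, 2023.
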